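# Backflow Straightens Field Lines: The Optimal Realization of Interaction Field Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction Field Matching (IFM) moves one distribution to another along the lines of a superposition of pair fields. Which pair field is best has been left open. We answer this question in the minimax sense, taking the goal to be lines that are straight and optimally coupled. The answer is governed by the *backflow* $\beta$, the flux of a pair field that runs backward between the plates. In dimension $D\ge2$, with independent pairing, the best possible error has order $(1+\beta)^{-1/D}$ for the directions of the lines and $(1+\beta)^{-2/D}$ for their positions. The second law holds with dimension-free constants. Hence every forward-only field, including those of flow matching, stays a fixed distance from straight optimal transport. Fields with backflow come arbitrarily close to it, simultaneously for all distributions on a ball.

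## 1 Introduction

Flow matching (Lipman et al., 2023; Liu et al., 2023) and electrostatic models (Xu et al., 2022; Kolesov et al., 2025) build a transport by averaging elementary fields over data. Interaction Field Matching (Manukhov et al., 2026, IFM) is a general form of this idea, in which any flux-conserving field joining a source point to a target point may serve as the element.

Manukhov et al. use this freedom to design a forward-only string with a straight middle part, and they improve the coupling by minibatch optimal transport. They leave open the search for a better realization (their §5). The difficulty is that a sum of straight strings has curved lines. Moreover, the sum is linear in each distribution, whereas optimal transport is not.

We solve this design problem over all pair interactions. Our **main contributions** are:

1. **Sharp rates.** We determine how close any realization can come to straight optimal transport, as a function of its backflow (§3.3). The lower bounds assume no symmetry, smoothness or positivity.
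2. **Realization.** We construct data-independent pair fields whose superposition under the *independent* plan carries out any continuous coupling rule along straight lines, to any accuracy (§3.4). Backflow just above $K$ suffices for plans with density at most $K$. Plans from minibatches of size $K$ obey this density bound.

We illustrate the results in §4.

## 2 Background and Related Works

Throughout, $D\ge2$, and $\mathbb P,\mathbb Q$ are arbitrary probability measures on the closed unit ball $\mathbb B\subset\mathbb R^D$.

### 2.1 Optimal transport

The cost of a plan $\pi$ between $\mathbb P$ and $\mathbb Q$ is $\int|x-y|^2d\pi$, and its minimum is $W_2^2(\mathbb P,\mathbb Q)$. Any two points in the support of an optimal plan satisfy $(x-x')\cdot(y-y')\ge0$, and gradients of convex functions are optimal maps (Villani, 2003). For $K\ge1$, let $\mathrm{OT}_K(\mathbb P,\mathbb Q)$ be the least cost among plans $\pi\le K\,\mathbb P\otimes\mathbb Q$. This is a capacity-constrained problem in the sense of Korman & McCann (2015).

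### 2.2 Interaction Field Matching (IFM)

IFM works in $\mathbb R^{D+1}$, whose points we write as $w=(\xi,z)$. The two distributions sit on the plates $z=0$ and $z=1$. A quark at $(x,0)$ and an antiquark at $(y,1)$ create a field $E^{x,y}=(E^{x,y}_\xi,E^{x,y}_z)$, and a plan $\pi$ gives the total field
$$E^\pi=\int E^{x,y}\,d\pi(x,y).$$
Samples travel along the lines of $E^\pi$. A field is *forward-only* if it is confined between the plates and $E_z>0$ wherever $E\neq0$.

### 2.3 Limitations of known realizations

**1. Independent pairing obstructs straightness.** Tsimpos et al. (2026) show that, for certain separated modes, no process with independent endpoints and Lipschitz velocity has an exactly straight flow. Diffusion flows and rectified flows need not give optimal couplings either (Lavenant & Santambrogio, 2022; Hertrich et al., 2025).

**2. The remedies add an optimization problem.** One solves transport on minibatches (Pooladian et al., 2023; Boïté et al., 2026), or optimizes over convex potentials (Kornilov et al., 2024).

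**3. Little is known beyond forward-only fields.** The closest work is Shlenskii et al. (2026). They identify forward-only IFM with conditional flow matching, show that general IFM can also reverse orientation, and propose studying what else it can do. Liao et al. (2026) use signed densities for another purpose, to steer samples away from unwanted data.

## 3 Interaction Fields with Backflow

We explain the idea in §3.1, define the problem in §3.2, solve it in §3.3 and describe the fields in §3.4. All proofs are in Appendix A.

### 3.1 Motivation: coils

A solenoid produces a strong field from a weak current by passing that current through the same region many times. A string can be wound in the same way.

Superposition fixes how much flux passes through each place, but it does not fix *which lines* carry that flux. In a forward-only field each line meets each level once, so the law of a sample at height $z$ is $E_z(\cdot,z)$, which is bilinear in $(\mathbb P,\mathbb Q)$. If a thin strand of each string is wound into coils, a few long lines can carry most of the flux. The remaining lines may then choose among the coils in a way that depends nonlinearly on the data.

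### 3.2 Properties of fields and their lines

**Definition 3.1.** An *interaction* is a Borel family $(E^{x,y})_{x,y\in\mathbb B}$ of vector fields, bounded in $L^1$ on each compact set, such that
$$\operatorname{div}E^{x,y}=\delta_{(x,0)}-\delta_{(y,1)},\qquad \int E^{x,y}_z(\xi,z)\,d\xi=1\quad\text{for a.e. }z\in(0,1).$$
Its *backflow* is
$$\beta(E)=\sup_{x,y}\int_{0<z<1}\max(-E^{x,y}_z,0)\,dw .$$
In particular $\int_{0<z<1}|E_z^{x,y}|\,dw\le1+2\beta(E)$.

**Definition 3.2.** A *line ensemble* of $E^\pi$ is a probability law $\Lambda$ on rectifiable curves $\gamma$ from $(X,0)$ to $(Y,1)$, with $X\sim\mathbb P$ and $Y\sim\mathbb Q$. The unit tangent $\mathbf n$ must equal $E^\pi/|E^\pi|$ almost everywhere on $\gamma$, and
$$\mathbb E_\Lambda\int_\gamma g\,d\ell\le\int g\,|E^\pi|\,dw\qquad\text{for all Borel }g\ge0. \tag{1}$$

Condition (1) says that the samples use no more flux than the field provides. It allows stochastic rules for starting and stopping.

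**Definition 3.3.** An interaction is *regular* if the following hold.

- Its fields are smooth in $0<z<1$ and vanish outside a fixed bounded part of this slab.
- For all $\mathbb P,\mathbb Q$, including point masses, every line of $E^{\mathbb P\otimes\mathbb Q}$ outside a set of zero flux leaves the first plate upward and ends on the second.
- These lines, weighted by flux, form a line ensemble, denoted $\Lambda_{\mathbb P,\mathbb Q}$.

Regular interactions satisfy Properties 1–3 of Manukhov et al. They also avoid the three defects which that paper finds in electrostatics: lines that leave a plate backward, lines that overshoot the target, and an unbounded training volume.

**Example 3.1.** Every forward-only interaction has $\beta=0$. So does the Coulomb field, whose $z$-component between the plates is an average of two Poisson kernels.

We measure straightness in two ways. Let $\mathbf n_\gamma$ be the unit vector from the start of $\gamma$ to its end, and let $L_\gamma$ be the straight line through these points. Put
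$$\operatorname{bend}(\gamma)=\int_\gamma|\mathbf n-\mathbf n_\gamma|\,d\ell,\qquad \operatorname{sag}(\gamma)=\max_{w\in\gamma}\operatorname{dist}(w,L_\gamma)\le\operatorname{bend}(\gamma).$$
Bend concerns the normalized field, which is what IFM learns. Sag concerns positions only. For $\star\in\{\operatorname{bend},\operatorname{sag}\}$ define
$$\operatorname{err}_\star(\Lambda)^2=\mathbb E_\Lambda\big[\min(1,\star(\gamma))^2\big]+\mathbb E_\Lambda|X-Y|^2-W_2^2(\mathbb P,\mathbb Q).$$
The error of the best realization with backflow at most $\beta$ is
$$\mathcal E_\star(\beta)=\inf_{\beta(E)\le\beta}\ \sup_{\mathbb P,\mathbb Q}\ \inf_\Lambda\ \operatorname{err}_\star(\Lambda),$$
where $\Lambda$ ranges over the line ensembles of $E^{\mathbb P\otimes\mathbb Q}$ and $\inf\emptyset=\infty$. The interaction is chosen before the data.

### 3.3 Main theorem

**Theorem 3.2 (Optimal realization).** *There are absolute constants $c,C>0$, and constants $c_D>0$, such that for all $D\ge2$ and $\beta\ge0$,*
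$$c_D(1+\beta)^{-1/D}\le\mathcal E_{\rm bend}(\beta)\le C(1+\beta)^{-1/D},$$
$$c\,(1+\beta)^{-2/D}\le\mathcal E_{\rm sag}(\beta)\le C(1+\beta)^{-2/D}.$$
*Both upper bounds are achieved by regular interactions with their ensembles $\Lambda_{\mathbb P,\mathbb Q}$.*

The second lower bound extends to plans chosen with full knowledge of the data.

**Theorem 3.3 (Other plans).** *Let $\beta(E)\le\beta$ and $B\ge1$. There are $\mathbb P,\mathbb Q$ such that, for every plan $\pi\le B\,\mathbb P\otimes\mathbb Q$, every line ensemble of $E^\pi$ satisfies*
$$\operatorname{err}_{\rm sag}(\Lambda)\ge\tfrac1{2500}\big(B(1+2\beta)\big)^{-2/D}.$$

### 3.4 Realization of the interaction field

A *coupling rule* is a weakly continuous map $\Pi$ assigning to each pair $(\mathbb P,\mathbb Q)$ a plan between them.

**Theorem 3.4 (Straight realization of a coupling rule).** *For every coupling rule $\Pi$ and $\eta>0$, there is a regular interaction of finite backflow such that, for all $\mathbb P,\mathbb Q$, under $\Lambda_{\mathbb P,\mathbb Q}$:*

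- *with probability at least $1-\eta$, the line is a straight segment apart from two end pieces of total length at most $\eta$;*
- *the law of $(X,Y)$ is within $\eta$ of $\Pi(\mathbb P,\mathbb Q)$ in $W_1$.*

*One may also require either one of the following.*

*(a) The field is independent of the plan: $E^{x,y}=E_+^x+E_-^y$.*

*(b) $\beta(E)\le K+\eta$, provided that $\Pi(\mathbb P,\mathbb Q)\le K\,\mathbb P\otimes\mathbb Q$ for all $\mathbb P,\mathbb Q$.*

The output law is exactly $\mathbb Q$. Only the coupling and the straightness are approximate. The same construction gives the following.

**Theorem 3.5 (Capacity-constrained transport).** *For $K\ge1$ and $\eta>0$, there is a regular interaction with $\beta(E)\le K+\eta$ such that, for all $\mathbb P,\mathbb Q$, the lines are straight in the sense of Theorem 3.4 and $\mathbb E|X-Y|^2\le\mathrm{OT}_K(\mathbb P,\mathbb Q)+\eta$.*

The fields have three parts.

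**Funnels** gather the flux of each small cell of a plate into a pipe.

**Coils** run straight from each source cell to each target cell and back, many times.

**Switches** move a prescribed amount of flux from one pipe to another. Their fields are linear in the cell masses, but the flows they generate do not commute, so the amount moved can approximate any continuous function of those masses. This use of noncommuting fields comes from ensemble control (Khaneja & Li, 2005; Agrachev et al., 2016).

## 4 Illustrations

**Point clouds.** If $\mathbb P$ and $\mathbb Q$ are uniform on $N$ points each, then $\mathrm{OT}_N=W_2^2$. One interaction with backflow $N+\eta$ therefore solves every $N$-point assignment problem in $\mathbb B$ along straight lines, up to $\eta$.

**Minibatches.** A coupling of two batches of size $B$ gives each pair of indices mass at most $1/B$. For independent samples, the expected batch plan is thus at most $B\,\mathbb P\otimes\mathbb Q$. By Theorem 3.4, backflow $B+\eta$ can replace any continuous batch solver, such as Sinkhorn's.

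**Entropic transport.** With regularization $\lambda$, the entropic plan has density $k(x,y)=a(x)b(y)e^{2x\cdot y/\lambda}$ relative to $\mathbb P\otimes\mathbb Q$. It is weakly continuous in the marginals (Eckstein & Nutz, 2022). Integrating $k(x,y)k(x',y')\le e^{8/\lambda}k(x,y')k(x',y)$ over $x',y'$ gives $k\le e^{8/\lambda}$. The backflow needed is therefore bounded independently of $D$.

**High dimension.** By Theorem 3.3, any interaction combined with any batch solver needs $B(1+2\beta)\ge(2500\varepsilon)^{-D/2}$ to guarantee error $\varepsilon$.

## 5 Discussion

Linear superposition of pair fields can approximate straight optimal transport, but only if one gives up the forward-only condition. Theorem 3.2 gives the order of backflow required.

These results concern exact fields. Our realization has many pipes and very fine switches, and a small fraction of its lines are long. We make no claim that it is easy to learn or to integrate. We have not determined how $c_D$ depends on $D$, or the sharp dependence on $B$ in Theorem 3.3.

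## A Fields with backflow: properties and proofs

### A.1 Switches

**Lemma A.1 (Switch).** *Let $Z\subset\mathbb R^m$ be compact, $r:Z\to\mathbb R$ continuous and $\eta>0$. There are smooth divergence-free fields $X_1,\dots,X_J$, compactly supported in $(0,1)^2$, and affine functions $\lambda_j$, such that the composition of flows*
$$S_\vartheta=e^{\lambda_J(\vartheta)X_J}\circ\dots\circ e^{\lambda_1(\vartheta)X_1} \tag{2}$$
*satisfies, for all $\vartheta\in Z$ and all arcs $I\subset\mathbb R/\mathbb Z$,*
$$\big|\{s\in(0,1)^2:\ s_1\in I,\ (S_\vartheta s)_1\notin I+r(\vartheta)\}\big|\le\eta.$$

*Proof.* Let $\mathcal G$ be the group of measure-preserving bijections of the square, modulo null sets, with convergence in measure. It is a metrizable topological group, and permutations of dyadic squares by translations are dense in it (Halmos, 1956). The maps (2) form a subgroup of the topological group $C(Z,\mathcal G)$ with uniform convergence. Their closure $\mathcal R$ is therefore a group.

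The triangular (Knothe) map from the disc with normalized area to the open square is a measure-preserving diffeomorphism, and it intertwines the two half-turns. Cut off the rotation field of the disc radially, closer and closer to the boundary, and transfer it to the square. In the limit, $\mathcal R$ contains the transferred rotation by the angle $2\pi\lambda(\vartheta)$, for every affine $\lambda$.

The same argument shows that $\mathcal R$ contains the half-turn of any axis-parallel subrectangle. Half-turns exchange adjacent dyadic squares, so their products approximate all of $\mathcal G$ (compare Brenier & Gangbo, 2003). Thus $\mathcal R$ contains every constant map into $\mathcal G$. By polar coordinates, rotations of the disc are conjugate in $\mathcal G$ to translations modulo 1 of either coordinate. Hence $\mathcal R$ contains $s_i\mapsto s_i+\lambda(\vartheta)$ for $i=1,2$.

For an integer $k\ne0$, conjugate the constant shear $s_1\mapsto s_1+\operatorname{Re}(Ae^{2\pi iks_2})$ by $s_2\mapsto s_2+a\cdot\vartheta/k$. This gives the shear by $\operatorname{Re}(Ae^{2\pi ia\cdot\vartheta}e^{2\pi iks_2})$. Shears add under composition. By Stone–Weierstrass, $\mathcal R$ contains the shear by $r(\vartheta)g(s_2)$ for every real trigonometric polynomial $g$ of mean zero. Such $g$ can converge to 1 in measure, so the translation of $s_1$ by $r(\vartheta)$ belongs to $\mathcal R$.

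Choose (2) within $\eta/3$ of this translation outside a set of area $\eta/3$, for every $\vartheta$. Points near the two ends of $I$ contribute at most $2\eta/3$ more. ∎

### A.2 Interaction field realization

Fix $0<h<1/10$. Cut $\mathbb B$ by a grid into finitely many closed convex cells $C_a$ of diameter at most $h$, with nonempty disjoint interiors. Choose interior points $g_a$, and measurably assign to each $x$ a cell $a(x)$ containing it. The cell masses of $\mathbb P,\mathbb Q$ form a point $\theta=(p,q)$ in a product $\Theta$ of two simplices. A function on $\Theta$ is *biaffine* if it has the form $\sum p_aq_bf_{ab}$. Constants, $p_a$ and $q_b$ are biaffine.

A *route* is a polygonal path from some $(g_a,h)$ to some $(g_b,1-h)$ whose segments all rise. Fix finitely many routes $R$. Let $e$ range over their segments, and let $\Delta_e$ be the height gained along $e$. We consider weights $\pi_R(\theta)\ge0$ and capacities $c_e(\theta)$ with
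$$\sum_{R\text{ from }a}\pi_R=p_a,\qquad\sum_{R\text{ to }b}\pi_R=q_b,\qquad\sum_{R\ni e}\pi_R\le c_e. \tag{3}$$

A curve *follows* $R$ if it runs from $C_a\times\{0\}$ to $C_b\times\{1\}$ and, apart from pieces of total length at most $5h$, consists of one straight piece per segment of $R$, with endpoints within $h$ of those of that segment.

**Proposition A.2.** *Suppose (3) holds on $\Theta$, with $\pi_R$ continuous and $c_e$ biaffine. Then there is a regular interaction with*
$$\beta(E)\le h+\max_\Theta\sum_e\Delta_ec_e$$
*such that, for all $\mathbb P,\mathbb Q$, there are disjoint sets $G_R$ of lines following $R$ with*
$$\Lambda_{\mathbb P,\mathbb Q}(G_R)\le\pi_R(\theta),\qquad\sum_R\Lambda_{\mathbb P,\mathbb Q}(G_R)\ge1-h.$$

*Proof.* We choose, in this order, a large number $n$ of rounds, a small drawing tolerance $\zeta$, the switches, and a small pipe width $\kappa$.

**Step 1: an acyclic network.** Put $f=h/2$ and $t=(1-f)/n$. Take nodes $S_a$, $T_b$ and $H_0,\dots,H_n$, joined by the following chains, where $1\le k\le n$.

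| Chain | Ends | Flux |
|---|---|---|
| inlet | $(g_a,h/4)\to S_a$ | $p_a$ |
| feed | $S_a\to H_0$ | $fp_a$ |
| source pipe $(a,k)$ | $S_a\to H_k$ | $tp_a$ |
| coil $e$ | $H_0\to H_n$ | $tc_e+n^{-2}$ |
| bypass | $H_0\to H_n$ | $f-t-\sum_e(tc_e+n^{-2})$ |
| sink pipe $(b,k)$ | $H_{k-1}\to T_b$ | $tq_b$ |
| drain | $H_n\to T_b$ | $fq_b$ |
| outlet | $T_b\to(g_b,1-h/4)$ | $q_b$ |

All fluxes are biaffine and balance at every node. They are nonnegative for large $n$.

In round $k$, a route $R=(e_1,\dots,e_l)$ from $a$ to $b$ determines the list
$$\text{source pipe }(a,k),\ \text{coil }e_1,\ \dots,\ \text{coil }e_l,\ \text{sink pipe }(b,k).$$
Call two consecutive members a *donor* and a *receiver*. For each such pair, insert a node through which both chains pass, called a *coupler*. If the donor is a coil, insert just before the coupler a node on the donor alone, called a *turner*. Both nodes are associated with the corresponding vertex of $R$.

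Each chain meets its nodes in order of round, then of vertex height, then of a fixed ordering of the routes. Placing $H_k$ after round $k$ and before round $k+1$ shows that the network is acyclic. Every coupler and turner lies on a coil, so its total flux $F(\theta)$ lies in $[n^{-2},1]$.

**Step 2: ideal motion.** Identify an edge of flux $\phi$ with the interval $(0,\phi)$. At a node, concatenate the incoming intervals and cut the result into the outgoing ones. At a coupler, the donor comes first on both sides.

Let a coupler belonging to $R$ also rotate $\mathbb R/F\mathbb Z$ by $t\pi_R$. This moves the top interval of length $t\pi_R$ in the donor to the bottom of the receiver, and likewise from the receiver to the donor. Everything else moves up by $t\pi_R$ within its own chain.

Divide source pipe $(a,k)$, from the top down in route order, into *packets* $(R,k)$ of length $t\pi_R$. Each packet is then on top when its coupler is reached.

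Within a round, a receiver obtains all its packets before it donates any. While being loaded, they occupy an initial interval. By (3) their total length is at most the flux of the receiver, so none is pushed out.

Let a turner rotate its coil so that packet $(R,k)$ is on top. The packets remaining in a coil always move rigidly together around its circle. Hence the required rotation is a fixed integer combination of the numbers $t\pi_{R'}(\theta)$, and is continuous in $\theta$.

Thus packet $(R,k)$ passes through exactly the chains in its list and reaches $T_b$.

**Step 3: drawing.** Put $S_a$ at $(g_a,h/2)$ and $T_b$ at $(g_b,1-h/2)$, with vertical inlets and outlets. Put $H_0$ at height $3h/4$, $H_n$ at height $1-3h/4$, and the other $H_k$ at height $1/2$. Put the nodes associated with a route vertex within $\zeta$ of it, at heights increasing in the order of Step 1.

Every edge now rises, except the $n-1$ *return edges* of each coil, which join consecutive rounds. Draw each remaining edge straight, apart from pieces of length $O(\zeta)$ at its ends. Rising edges are drawn as graphs over $z$. Return edges rise near both ends and descend by $\Delta_e+O(\zeta)$ in total. Since $D+1\ge3$, generic choices make the edges disjoint away from the nodes. Smooth the corners.

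In a tiny box around each node, replace the node by a short vertical segment. Redraw the incident edges so that, in a smaller box, they lie in one plane parallel to the $(\xi_1,z)$-plane, appear in the order of Step 2, and join the segment smoothly. They can be kept disjoint and rising, because the space of configurations of distinct points in $\mathbb R^D$ is connected. Shrinking the boxes makes the added length arbitrarily small.

**Step 4: the field.** Let $\omega$ be a smooth probability density on $\mathbb R$, positive exactly on $(0,1)$, with distribution function $\Omega_1$. Put $\rho(u)=\prod_{i=1}^D\omega(u_i)$. A rising edge or vertical segment $\xi=\sigma(z)$ of flux $\phi$ contributes the field
$$\phi(\theta)\,\kappa^{-D}\rho(u)\,(\sigma'(z),1),\qquad u=(\xi-\sigma(z))/\kappa. \tag{4}$$
Its lines are horizontal translates of the edge. In the coordinates $(\phi\Omega_1(u_1),\Omega_1(u_2),\dots,\Omega_1(u_D))$, flux is Lebesgue measure.

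Along a return edge $\sigma(\tau)$, choose a transversal frame $(v_i(\tau))$ equal to the standard horizontal frame near both ends. This is possible because the orientations at the ends agree. Push the flux field $\phi\rho(u)\partial_\tau$ forward by $(\tau,u)\mapsto\sigma(\tau)+\kappa\sum u_iv_i(\tau)$. Near the ends this agrees with (4).

For small $\kappa$, pipes overlap only inside the smaller boxes. The sum of the fields is smooth and divergence-free there, because fluxes balance. In such a box $\xi_2,\dots,\xi_D$ are constant along lines, and so is
$$\sum_i\phi_i\,\Omega_1\big((\xi_1-\sigma_{i,1}(z))/\kappa\big),$$
where the sum runs over the edges present at height $z$. Hence the lines perform exactly the concatenation and cutting of Step 2.

To produce the rotations, consider a coupler or turner and set $\vartheta=(p,q)/F(\theta)$. This map is continuous and injective, since $\sum p_a=1$. The required rotation divided by $F$ is therefore a continuous function $r(\vartheta)$. Apply Lemma A.1 with a tolerance $\eta'$. Let $\widetilde X_j$ be $X_j$ written in the variables $u$, where $s_i=\Omega_1(u_i)$ for $i=1,2$. Then $\operatorname{div}(\rho\widetilde X_j)=0$. On the vertical segment add the horizontal field
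$$\kappa^{1-D}\rho(u)\sum_jF(\theta)\lambda_j(\vartheta)\,\chi_j(z)\,\widetilde X_j(u), \tag{5}$$
where the $\chi_j$ are smooth bumps of integral 1 with successive disjoint supports inside the segment. This field is divergence-free, and the lines now undergo the map (2). **It is biaffine in $\theta$**, because $F\lambda_j(\vartheta)$ is a linear combination of $F$, the $p_a$ and the $q_b$. It adds length $O(\kappa)$ to a line, uniformly in $\theta$.

Define $E^{x,y}$ on $h/4\le z\le1-h/4$ as this network field at $\theta=(\delta_{a(x)},\delta_{a(y)})$. On $0<z<h/4$, use the probability current and density of the random path
$$x+\alpha(z)\big(g_{a(x)}+\kappa u-x\big),\qquad u\sim\rho.$$
Here $\alpha$ is smooth and nondecreasing, $\alpha(0)=0$, $\alpha>0$ for $z>0$, and $\alpha=1$ near $h/4$. For small $\kappa$ this funnel stays over the interior of its cell. Use the mirror construction at $y$.

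By biaffinity, $E^{\mathbb P\otimes\mathbb Q}$ consists of the averaged funnels and the network field at $\theta(\mathbb P,\mathbb Q)$.

**Step 5: regularity and backflow.** Since the network is acyclic, almost every line through any pipe comes from an inlet and reaches an outlet, using each edge at most once.

An averaged funnel is smooth for $z>0$ and satisfies $|E_\xi|\le h\alpha'E_z$. Almost every line in it crosses all its levels. Otherwise a family of positive flux, moving monotonically in $z$, would stay in a compact region for infinite time and sweep out infinite volume.

Lines in a funnel travel at most $h$ horizontally, so they have limits on the plate. Their law at height $z$ is $E_z(\cdot,z)$, which tends to $\mathbb P$ as $z\to0$. The other end is symmetric. Since volume equals flux times flow time, (1) holds with equality. Thus the interaction is regular.

Only return edges have $E_z<0$. Each contributes to the backflow its flux times the mean descent of its lines. The total is at most
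$$\max_\Theta\sum_e(c_e+1/n)\big(\Delta_e+O(\zeta)+O(\kappa)\big),$$
which gives the stated bound for suitable $n,\zeta,\kappa$.

**Step 6: actual motion.** Let $G_R$ consist of the lines that start in some packet $(R,k)$ and remain in its ideal interval after every switch. Then $\Lambda(G_R)\le nt\pi_R\le\pi_R$. Each packet loses flux at most $\eta'$ at each switch. Choose $\eta'$ so that the total loss is at most $h/2$. Since $nt=1-h/2$, we get $\sum\Lambda(G_R)\ge1-h$.

A line in $G_R$ runs straight along each segment of $R$. Its other pieces have total length at most $4h+O(\zeta)+O(\kappa)\le5h$. ∎

### A.3 Proof of the upper bounds

In Proposition A.2, the endpoint law is within $O(h)$ in $W_1$ of $\sum_R\pi_R\delta_{(g_a,g_b)}$, where $R$ runs from $a$ to $b$. Their costs also differ by $O(h)$. We call the cost of this discrete plan the cost of the weights.

**Proof of Theorem 3.4.** Take one single-segment route for each $(a,b)$. Its weight is the mass that $\Pi(\sum p_a\delta_{g_a},\sum q_b\delta_{g_b})$ gives to $(g_a,g_b)$. The rule $\Pi$ is uniformly continuous by compactness, so both conclusions hold for small $h$.

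For (b), take $c_{ab}=Kp_aq_b$. For (a), take $c_{ab}=p_a$. In that case all coefficients in (4) and (5) are affine in $(p,q)$, and each funnel depends on one endpoint only. ∎

**Lemma A.3 (Continuous weights).** *Let the $c_e$ be biaffine and let $v:\Theta\to\mathbb R$ be continuous. Suppose that for each $\theta$ some weights satisfy (3) with cost at most $v(\theta)$. Then there are continuous weights satisfying (3) with cost at most $v+h$.*

*Proof.* Triangulate both simplices, with vertices $p^i,q^j$ and barycentric coordinates $\mu_i(p),\nu_j(q)$. Choose weights $\pi^{ij}$ at each $(p^i,q^j)$, and put $\pi=\sum\mu_i(p)\nu_j(q)\pi^{ij}$. This interpolation reproduces biaffine functions, so it preserves (3). For fine triangulations, uniform continuity of $v$ gives the cost bound. ∎

**Proof of Theorem 3.5.** Applying a Markov kernel to each coordinate of a plan preserves the bound $K$ relative to the product of its marginals. Using kernels from $W_1$-optimal couplings shows that $\mathrm{OT}_K$ is $4$-Lipschitz in each marginal for $W_1$. Apply Lemma A.3 and Proposition A.2 with single-segment routes, $c_{ab}=Kp_aq_b$, $v=\mathrm{OT}_K$ and small $h$. ∎

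The next lemma combines the block approximation of Carlier et al. (2017) with the greedy decomposition of Chevallier (2018).

**Lemma A.4.** *For integers $k\ge1$, $\mathrm{OT}_k-W_2^2\le Ck^{-2/D}$ with $C$ absolute.*

*Proof.* Write an optimal plan as $\frac1k\sum_{j\le k}\pi_j$, where the $\pi_j$ are probability measures with marginals $\mathbb P_j,\mathbb Q_j$. Since $\mathbb Q_j\le k\mathbb Q$, the plan $\frac1k\sum\mathbb P_j\otimes\mathbb Q_j$ is at most $k\,\mathbb P\otimes\mathbb Q$. Its excess cost is
$$\frac2k\sum_j\operatorname{tr}\operatorname{Cov}_{\pi_j}(X,Y)\le\frac1{2k}\sum_j\operatorname{Var}_{\pi_j}(X+Y).$$

Let $D\ge3$. The ball of radius 2 is covered by at most $j$ balls of radius $6j^{-1/D}$. When mass $j/k$ remains, we can therefore remove mass $1/k$ on which $X+Y$ lies in one such ball. The excess is at most $\frac{18}k\sum_jj^{-2/D}\le54k^{-2/D}$.

For $D=2$, order the values of $X+Y$ along a $\frac12$-Hölder curve filling $[-2,2]^2$ and split at quantiles. The squared diameters of the parts have bounded sum. ∎

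The interaction made of two funnels and one vertical pipe is regular, has $\beta=0$, and has errors at most $\sqrt5$. This proves the upper bounds whenever the claimed rate is bounded below by an absolute constant.

**Upper bound for bend.** Suppose a line is straight apart from end pieces of total length $\eta$. Those pieces contribute at most $2\eta$ to the bend. So does the straight piece, by the inequality $\big|u/|u|-v/|v|\big|\le2|u-v|/|u|$. For $\beta\ge2$, apply Theorem 3.5 and Lemma A.4 with $K=\lfloor\beta\rfloor-1\ge(1+\beta)/4$ and small $\eta$. ∎

**Upper bound for sag.** Put $\varepsilon=4096\beta^{-2/D}$. We may assume $\varepsilon\le1/2$. Take a maximal $\varepsilon$-separated net in $\mathbb B$. It has at most $(3/\varepsilon)^D$ points, and at most $(2l+1)^D$ in any ball of radius $l\varepsilon$.

Let $J=\lceil1/\varepsilon\rceil$ and $\tau_j=j/J$. The route for $(a,b)$ has its vertices at the heights $h+(1-2h)\tau_j$. For $0<j<J$, the vertex lies over a net point nearest to $(1-\tau_j)g_a+\tau_jg_b$.

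Give first segments the capacity $p_a$ and last segments the capacity $q_b$. Each of these two layers has total capacity at most $7^D$. Give any other segment, starting over a net point $v$ at level $j$, the biaffine capacity
$$c_e=\tfrac12\big(M\mu_j(\bar B(v,3\varepsilon))+M^{-1}\big),\qquad M=\varepsilon^{-D/2},\quad\mu_j=\sum_{a,b}p_aq_b\,\delta_{(1-\tau_j)g_a+\tau_jg_b}.$$

We claim that an optimal plan between the discretized measures satisfies (3). Consider the pairs in its support whose interpolant at time $\tau_j$ lies in $\bar B(v,\varepsilon)$, and let $m$ be their mass. For two such pairs, monotonicity gives
$$\tau_j|y-y'|\le|(1-\tau_j)(x-x')+\tau_j(y-y')|\le2\varepsilon.$$
Hence $(1-\tau_j)x+\tau_jy'\in\bar B(v,3\varepsilon)$. It follows that $\mu_j(\bar B(v,3\varepsilon))\ge m^2$, so $c_e\ge\frac12(Mm^2+M^{-1})\ge m$, as claimed.

At most $9^D$ such segments leave each net point. Their layer therefore has total capacity at most
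$$\tfrac12\,9^D\big(7^DM+(3/\varepsilon)^DM^{-1}\big)\le63^D\varepsilon^{-D/2}.$$
Lemma A.3 and Proposition A.2 give backflow at most $64^D\varepsilon^{-D/2}=\beta$ and excess cost $O(h)$. With probability at least $1-h$, the sag is at most $\varepsilon+8h$. Take $h$ small. ∎

### A.4 Proof of the lower bound for sag

Replacing $g$ by $g|E_z^\pi|/|E^\pi|$ in (1) gives
$$\mathbb E_\Lambda\int_\gamma g\,|dz|\le\int g\,|E^\pi_z|\,dw. \tag{6}$$

**Proof of Theorem 3.3.** Put
$$K=B(1+2\beta),\qquad N=\lceil16K\rceil,\qquad r=\tfrac1{16}N^{-1/D},\qquad\varepsilon=\tfrac r8(16K)^{-1/D}.$$
By comparing volumes, the ball of radius $1/2$ contains $N$ points $o_k$ at mutual distance at least $8r$. Draw all $x_k,y_k$ independently, uniformly from $B(o_k,r)$. Let $\mathbb P$ be uniform on the $x_k$ and $\mathbb Q$ uniform on the $y_k$. Define
$$U=\big\{(\xi,z):\ \tfrac14\le z\le\tfrac34,\ \ |\xi-(1-z)x_k-zy_k|\le2\varepsilon\text{ for some }k\big\}.$$

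For fixed $w$, only an index $k$ with $|\xi-o_k|\le2r$ can put $w$ in $U$, and there is at most one such index. If $i\ne j$, at least one of $x_k,y_k$ is independent of $(x_i,y_j)$. Given all other points, it must fall in a ball of radius $8\varepsilon$. Thus $\Pr(w\in U\mid x_i,y_j)\le(8\varepsilon/r)^D$. Treating the terms $i=j$ separately,
$$\mathbb E\Big[\frac B{N^2}\sum_{i,j}\int_U|E_z^{x_i,y_j}|\Big]\le K\Big(\frac1N+\Big(\frac{8\varepsilon}r\Big)^D\Big)\le\frac18.$$
Fix points for which the quantity in brackets is at most $1/8$. Then $\int_U|E_z^\pi|\le1/8$ for every $\pi\le B\,\mathbb P\otimes\mathbb Q$.

A line from some $x_k$ to $y_k$ with sag at most $\varepsilon$ has $\int_\gamma1_U|dz|\ge1/2$. By (6), such lines have probability at most $1/4$. Every other line has sag above $\varepsilon$ or joins different indices.

Sending $x_i$ to $y_j$, $j\neq i$, rather than to $y_i$ raises the cost by at least $36r^2-4r^2\ge\varepsilon^2$. Hence $\operatorname{err}_{\rm sag}^2\ge\frac34\varepsilon^2$. Finally, $N\le17K$ and $D\ge2$ give $\varepsilon\ge K^{-2/D}/2112$, which proves the theorem. ∎

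The case $B=1$ is the lower bound for sag in Theorem 3.2.

### A.5 Proof of the lower bound for bend

Constants in this subsection depend only on $D$. Along an affine family of sources, the slope of any superposed field is a ratio of affine functions. We construct a family along which the optimal velocity is rarely close to any such ratio.

**Lemma A.5 (A curved family).** *Let $\mathbb Q$ be uniform on $\Omega=[0,D^{-1/2}]^D$, with centre $x_0$. There are a ball $S\subset\mathbb R^m$ about $0$ and an affine family $(\mathbb P_s)_{s\in S}$ with $\frac12\mathbb Q\le\mathbb P_s\le2\mathbb Q$, whose optimal maps to $\mathbb Q$ are $T_s=\mathrm{id}+\nabla\varphi_s$, with $|\nabla\varphi_s|\le1$ and $\|\nabla^2\varphi_s\|\le\frac12$. Define the optimal velocity by*
$$V_w(s)=\nabla\varphi_s(x)\quad\text{for }w=(x+z\nabla\varphi_s(x),z).$$
*For some $r>0$, the following hold on $W=B(x_0,3r)\times(r,2r)\subset\Omega\times(0,1)$.*

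*(i) The maps $V_w$, $w\in W$, are bounded in $C^{2D+4}(S)$.*

*(ii) For each unit $\lambda\in\mathbb R^D$ there are a sign and a subspace of dimension $2D+2$ on which $\pm\nabla_s^2(\lambda\cdot V_w)\ge cI$, for all $s\in S$ and $w\in W$.*

*Proof.* Work with mean-zero functions on the torus $\mathbb R^D/(2D^{-1/2}\mathbb Z)^D$ that are even in each coordinate. The map $\varphi\mapsto\det(I+\nabla^2\varphi)-1$ preserves this class and is polynomial from $C^{2D+6,1/2}$ to $C^{2D+4,1/2}$. Its derivative at zero is $\Delta$, an isomorphism by Schauder theory.

Take smooth functions $u_1,\dots,u_m$ with disjoint compact supports in $\operatorname{int}\Omega\setminus\{x_0\}$, and extend them by reflection. For small $s$, the inverse function theorem gives a solution of
$$\det(I+\nabla^2\varphi_s)=1+\sum_js_j\Delta u_j \tag{7}$$
that depends smoothly on $s$, with $\varphi_0=0$. Let the right side be the density of $\mathbb P_s$ relative to $\mathbb Q$. The map $T_s$ is the gradient of a uniformly convex function, and by symmetry it maps $\Omega$ onto itself. It is therefore the optimal map from $\mathbb P_s$ to $\mathbb Q$.

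Expand (7) at $s=0$. To first order, $\partial_{s_j}\varphi=u_j$ up to a constant. The mixed second derivatives vanish because the supports are disjoint, and
$$\Delta\,\partial_{s_j}^2\varphi=|\nabla^2u_j|^2-(\Delta u_j)^2.$$
So the Hessian of $s\mapsto\nabla\varphi_s(x_0)$ at zero is diagonal, with entries $b(u_j)\in\mathbb R^D$, each depending only on $u_j$.

Let $G(x,y)$ be the Green function of $\Delta$ on the torus, summed over the reflections of $y$. The function $g_\lambda(y)=\lambda\cdot\nabla_xG(x_0,y)$ is harmonic in $\operatorname{int}\Omega\setminus\{x_0\}$ and unbounded near $x_0$. The identity
$$(\Delta u)^2-|\nabla^2u|^2=\sum_{i,j}\partial_i\partial_j(\partial_iu\,\partial_ju)-\Delta|\nabla u|^2$$
then gives
$$\lambda\cdot b(u)=-\int_\Omega\nabla^2g_\lambda(\nabla u,\nabla u).$$

Suppose this vanishes for all $u$ supported in some ball. Testing with $u=\psi(y)\sin(\tau v\cdot y)/\tau$ and letting $\tau\to\infty$ shows that $\nabla^2g_\lambda=0$ on that ball. By analyticity, $g_\lambda$ is then affine on the connected set $\operatorname{int}\Omega\setminus\{x_0\}$, a contradiction. Thus, for each ball, the vectors $b(u)$ span $\mathbb R^D$.

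Using disjoint balls, choose $m=D(4D+3)$ functions whose vectors $b(u_j)$ form $4D+3$ bases. For every unit $\lambda$, each basis contains a vector with $|\lambda\cdot b(u_j)|\ge2c$. At least $2D+2$ of these products share a sign, and the corresponding coordinates span the required subspace at $s=0$, $w=(x_0,0)$. The map $V$ is jointly $C^{2D+4}$ in $(w,s)$, so shrinking $S$ and $r$ finishes the proof. ∎

Fix a smooth probability density $\chi$ with compact support in $S$.

**Lemma A.6 (Anti-concentration).** *For all $w\in W$, $\varepsilon>0$, and affine maps $A:\mathbb R^m\to\mathbb R^D$ and $A_0:\mathbb R^m\to\mathbb R$,*
$$\int\chi(s)\,\mathbf 1\big\{A_0(s)\ne0,\ |A(s)/A_0(s)-V_w(s)|\le\varepsilon\big\}\,ds\le C\varepsilon^D.$$

*Proof.* Slice $\mathbb R^m$ into parallel hyperplanes on which $A_0$ is constant. On a slice $H$ where $A_0\neq0$, the map $a=A/A_0$ is affine. It suffices to bound uniformly the density of the image of the measure $\chi\,ds|_H$ under $V_w-a$. We estimate the Fourier transform of this image at $\tau\lambda$, with $|\lambda|=1$ and $\tau\ge1$.

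By (ii), there is a subspace $Y$ parallel to $H$, of dimension $2D+1$, along which $\psi=\pm\lambda\cdot(V_w-a)$ is uniformly convex. On each translate of $Y$ in $H$, van der Corput differencing gives
$$\Big|\int e^{i\tau\psi}\chi\Big|^2=\int_Y\int e^{i\tau(\psi(s+u)-\psi(s))}\chi(s+u)\chi(s)\,ds\,du.$$

The affine map $a$ contributes only a constant to the inner phase $\psi(s+u)-\psi(s)$. The derivative of this phase in the direction $u/|u|$ is at least $c|u|$. By (i), its derivatives of orders $1$ to $2D+3$ are $O(|u|)$. Integrating by parts $2D+2$ times in that direction bounds the inner integral by $C(1+\tau|u|)^{-2D-2}$. The double integral is therefore at most $C\tau^{-2D-1}$.

Integrating over the translates, the Fourier transform is bounded by $C(1+\tau)^{-D-1/2}$. This is integrable on $\mathbb R^D$, so the density is bounded, uniformly in $w$, $H$ and $a$. ∎

**Lower bound for bend.** Let $\beta(E)\le\beta$. Suppose that for each $s\in S$ the field $E(\cdot\,;s)=E^{\mathbb P_s\otimes\mathbb Q}$ has a line ensemble with $\operatorname{err}_{\rm bend}\le\varepsilon$. We may assume that $\varepsilon$ is below a small constant, since otherwise there is nothing to prove.

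The convex function $\Phi=|x|^2/2+\varphi_s$ has Hessian at most $\frac32I$. Hence
$$\Phi(x)+\Phi^*(y)-x\cdot y\ge\tfrac13|y-T_sx|^2.$$
The excess cost is twice the mean of the left side, so $\mathbb E|Y-T_sX|^2\le\frac32\varepsilon^2$. Also $\mathbb P_s(B(x_0,r/2))\ge c$. By Markov's inequality there is a constant $C_1$ such that the event
$$X\in B(x_0,r/2),\qquad|Y-T_sX|\le C_1\varepsilon,\qquad\operatorname{bend}(\gamma)\le C_1\varepsilon$$
has probability at least $c/2$.

On this event, each point of $\gamma$ with $r<z<2r$ is within horizontal distance $C\varepsilon$ of $X+z\nabla\varphi_s(X)$. Such a point $w$ lies in $W$. Since $V$ is Lipschitz in $\xi$, it also satisfies $|V_w(s)-(Y-X)|\le C\varepsilon$.

These points contribute at least $r$ to $\int_\gamma|dz|$. The part of $\gamma$ on which $|\mathbf n-\mathbf n_\gamma|>2C_1\varepsilon/r$ has length at most $r/2$. On the rest, $E_z>0$ and $|E_\xi/E_z-(Y-X)|\le C\varepsilon$. By (6), for every $s\in S$,
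$$c\le\int_W|E_z(w;s)|\ \mathbf 1\Big\{\Big|\frac{E_\xi(w;s)}{E_z(w;s)}-V_w(s)\Big|\le C\varepsilon\Big\}\,dw. \tag{8}$$

For almost every $w$, the map $s\mapsto E(w;s)$ is affine, and
$$|E_z(w;s)|\le2\iint|E_z^{x,y}(w)|\,d\mathbb Q(x)\,d\mathbb Q(y).$$
The right side does not depend on $s$, and its integral over $W$ is at most $2(1+2\beta)$. Integrating (8) against $\chi$ and applying Lemma A.6 at each $w$ gives
$$c\le C(1+2\beta)\,\varepsilon^D.$$
Thus $\varepsilon\ge c_D(1+\beta)^{-1/D}$, which completes the proof of Theorem 3.2. ∎
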